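# Primary Control of HVDC Transmission Systems: From the Power Flow Equations to Large-Signal Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-terminal HVDC grids are planned by assigning each station a voltage–power characteristic and solving the resulting power flow equations. This paper gives a decentralized PI passivity-based controller for which that static calculation determines the stability of the nonlinear system. The setting is the averaged bilinear converter model, with known converter parameters, stiff synchronized AC sources, unconstrained duty cycles and an arbitrary connected network of $RL$ lines. The characteristics are continuously differentiable with bounded slope, supply power near zero voltage and absorb it at very high voltage. They may include constant-power operation in both directions. All stations share one filter time constant, which must exceed the line time constants and an explicit local bound. There are four results.

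First, for all positive gains every trajectory approaches the set of power flow solutions. A solution is exponentially stable exactly when its power flow Jacobian is positive definite, and globally asymptotically stable exactly when it is the only one. Second, the local convergence rate is bounded below in terms of the static stability margin, uniformly in the size of the grid and down to zero converter losses. Third, a statically stable operating point in the normal current range can be made globally stable by changing the characteristics only away from it. Fourth, no smooth time-invariant decentralized controller can remove the bound on the line time constants, or extend the first result to an ideal slack bus.

**Keywords:** multi-terminal HVDC systems; passivity-based control; primary control; constant-power operation; power flow equations; global stability.

## 1. Introduction

A station of a high-voltage direct-current (HVDC) grid is specified by a curve relating its power to its DC voltage. Constant power, droop, dead-band and voltage margin control are different choices of this curve [15]. The curves and the line resistances determine the power flow equations, and a solution is regarded as acceptable if their Jacobian is positive definite. For constant-power terminals this static problem is well understood [7]. It says nothing, however, about whether the controlled converters reach the solution.

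Zonetti, Ortega and Benchaib [17] exhibited this gap on the bilinear converter model. In their benchmark, standard PI power controllers become unstable when the power flow is reversed. Their PI passivity-based controller (PI-PBC), built on [6, 11], is globally stable. However, it needs the exact equilibrium from a centralized calculator, and its speed is limited by the ratio of converter losses to stored energy. They left open the design of a provably stable *primary* controller, one that converges to an equilibrium not known in advance.

Later work answers parts of this question. A leak in the integrator speeds up the PI-PBC and, under additional conditions, preserves global stability with wrong references [18]. The steady state is then a droop set by the gains, and power is not regulated exactly. Krasovskii passivity gives voltage regulation in networks of boost converters [8]. Droop control has also been analyzed on linear models without converter dynamics [1]. For constant-power terminals, the Brayton–Moser potential [4] gives local or regional guarantees, with ideal loads and sufficiently large capacitors [3, 5]. Recent decentralized criteria with full-order converters are small-signal [13].

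The objective here is a single controller that implements whichever curve is assigned to it, and for which the power flow equations decide both local and global stability. The contributions are as follows.

**(C1)** The references of the PI-PBC are generated from the filtered local voltage. For admissible characteristics (Assumption 3.1) and a common filter time constant satisfying (4.1), the closed loop has a global energy function on every grid. Its equilibria, their stability and their number of unstable directions are those of the power flow problem (Theorem 4.3).

**(C2)** The performance limitation of [17] is removed. For stations with bounded parameters, the local rate is bounded below by a function of the static margin alone (Proposition 5.1).

**(C3)** Suitable limiters make any statically stable operating point in the normal current range globally asymptotically stable (GAS), robustly to small errors in the line resistances (Proposition 6.1).

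**(C4)** Two restrictions in (C1) are unavoidable for smooth time-invariant decentralized controllers. The line time constants must be bounded, and an ideal slack bus must be excluded (Propositions 7.1 and 7.3).

Sections 2 and 3 introduce the dynamic and static models. Section 4 proves (C1), and Sections 5–7 prove (C2)–(C4). Section 8 lists what remains open.

**Notation.** The Euclidean norm is $|\cdot|$, the conjugate transpose is $(\cdot)^{\mathsf H}$, and $\mathbb 1$ is the vector of ones. Also, $\mathbf d:=\mathrm{col}(1,0)$ and $J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The bus index $k$ is dropped when a single station is discussed.

## 2. Modeling of the HVDC System

### 2.1. Assumptions

The modeling assumptions are those of [17].

**(A1)** The AC sides are balanced, stiff and synchronized, so that each is a constant source in a $dq$ frame.

**(A2)** Each voltage source rectifier (VSR) is described by its averaged four-quadrant model, without constraints on the duty cycles or on the electrical state.

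### 2.2. Stations and lines

The grid is a connected graph with $m$ buses, $\ell$ lines and incidence matrix $M\in\mathbb R^{m\times\ell}$. Buses $1,\dots,n$, with $n\ge1$, carry a VSR. The remaining buses carry only a capacitor. The dynamics are

$$
\begin{aligned}
L_k\frac{di_k}{dt}&=-R_ki_k+\omega_kL_kJi_k-v_ku_k+V_k\mathbf d,\\
C_k\dot v_k&=u_k^\top i_k-G_kv_k-i_{dc,k},\qquad i_{dc}:=MI,\\
L_{\ell,j}\dot I_j&=-R_{\ell,j}I_j+(M^\top v)_j .
\end{aligned}\tag{2.1}
$$

Here $i_k=\mathrm{col}(i_{d,k},i_{q,k})$ is the AC current, $u_k\in\mathbb R^2$ the control, $v_k$ the DC voltage and $I_j$ the line current. At a capacitor bus, $i_k$ and $u_k$ are absent.

The constants $L_k,C_k,V_k,L_{\ell,j},R_{\ell,j}$ are positive, while $R_k,G_k\ge0$. Lossless converters are thus allowed. Capacitor buses account for junctions and for cables modeled by any number of $\pi$-sections. Define

$$
\tau_j:=L_{\ell,j}/R_{\ell,j},\qquad \mathcal L:=M\,\mathrm{diag}\{1/R_{\ell,j}\}M^\top .
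$$

## 3. Characteristics and Power Flow Equations

Each VSR is assigned a function $h$ and a constant $q$, and must satisfy in steady state

$$
i=\mathbf h(v):=\mathrm{col}(h(v),q).\tag{3.1}
$$

The station is in PQ mode where $h$ is constant and in droop mode where $h$ decreases. The converted power and the current delivered to the grid are then

$$
p(v):=Vh(v)-R\,[h(v)^2+q^2],\qquad f(v):=\frac{p(v)}v-Gv .
$$

At a capacitor bus, set $f(v):=-Gv$.

**Assumption 3.1.** Every characteristic is *admissible*. That is, $h\in C^1([0,\infty))$,

$$
\Gamma:=\sup_v|h'(v)|<\infty,\qquad\Lambda:=\sup_v v|h'(v)|<\infty,
$$

and

$$
p(0)>0,\qquad \limsup_{v\to\infty}\,vf(v)<0.\tag{3.2}
$$

Condition (3.2) concerns only extreme voltages. If $V>2R|q|$, any $C^1$ function on a compact interval of positive voltages has an admissible extension. In particular, $f$ need not be decreasing. A lossless inverter in PQ mode has $f'=-p/v^2>0$, so it cannot be made incrementally passive at its DC port.

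The *power flow equations* are

$$
\mathcal Lv=\mathrm{col}(f_k(v_k)),\qquad v\in\Omega:=(0,\infty)^n\times\mathbb R^{m-n}.\tag{3.3}
$$

Their solutions are the critical points of the co-content $W$, whose Hessian is denoted by $H$:

$$
W(v):=\tfrac12v^\top\mathcal Lv-\sum_k\int_1^{v_k}f_k(\sigma)\,d\sigma,\qquad H(v):=\mathcal L-\mathrm{diag}\{f_k'(v_k)\}.
$$

A solution $v^\star$ is called *statically stable* if $H(v^\star)\succ0$.

**Lemma 3.2.** Under Assumption 3.1, the sublevel sets of $W$ are compact subsets of $\Omega$. In particular, (3.3) has a solution.

*Proof.* At a VSR bus, (3.2) implies that $-\int_1^{v_k}f_k$ tends to $+\infty$ both as $v_k\to0$ and as $v_k\to\infty$. At a capacitor bus this term is bounded below. On a sublevel set, the VSR voltages therefore lie in a compact subset of $(0,\infty)^n$, and $v^\top\mathcal Lv$ is bounded. Connectedness bounds the other voltages. A minimizer of $W$ solves (3.3). ∎

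## 4. Main Result: Primary Control

### 4.1. A PI-PBC with locally generated references

For each VSR let

$$
U:=V-Rh(0),\qquad\theta:=L\Lambda/U.
$$

The condition $p(0)>0$ implies $U>0$. All stations use the same time constant $T$, chosen so that

$$
T>\max_j\tau_j,\qquad T\ge\max_{k\le n}\max\Big\{2\theta_k,\ \frac{R_k\Gamma_k^2\theta_k^2}{C_k}\Big\}.\tag{4.1}
$$

Every sufficiently large $T$ qualifies.

The outer loop has one state $r>0$. It produces a current reference $b\in\mathbb R^2$ according to

$$
T\dot r=v-r,\qquad Lh(\rho)+TU\ln\rho=Li_d+TU\ln r,\qquad b:=\mathbf h(\rho).\tag{4.2}
$$

By (4.1), the map $\rho\mapsto Lh(\rho)+TU\ln\rho$ has derivative at least $TU/(2\rho)$. It is therefore a diffeomorphism from $(0,\infty)$ onto $\mathbb R$. Hence $\rho$ is a $C^1$ function of $(i_d,r)$, obtained from a fixed scalar look-up table.

The inner loop is

$$
y:=i-\frac vr\,b,\qquad\dot\zeta=y,\qquad u=\frac1r\big(E+K_Py+K_I\zeta\big),\tag{4.3}
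$$

where $K_P,K_I$ are symmetric positive definite $2\times2$ matrices and

$$
E:=V\mathbf d-R\,\mathbf h(r)+\omega LJb .
$$

The signal $ry=ri-bv$ is the passive output $v^\star i-i^\star v$ of [17], with the equilibrium replaced by $(r,b)$. Only $i$ and $v$ are measured.

For the analysis, a filter $T\dot r_k=v_k-r_k$ is also attached to each capacitor bus. These filters are exponentially stable and do not act on the system, so they affect none of the stability statements below. The state space $\mathcal X$ is the set of all $(i,v,I,\zeta,r)$ with $r\in\Omega$.

### 4.2. Passivity with respect to the moving references

Define the errors

$$
\tilde v:=v-r,\qquad e:=i-b,\qquad\tilde I_j:=I_j-(M^\top r)_j/R_{\ell,j}.
$$

From (4.2) and (4.3),

$$
Le_d=TU\ln(\rho/r),\qquad y=e-b\,\tilde v/r.\tag{4.4}
$$

The first identity recovers $\rho$, and hence $i$, from $(e,r)$. Thus $(\chi,r)$, with $\chi:=(e,\tilde v,\zeta,\tilde I)$, are global $C^1$ coordinates on $\mathcal X$.

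**Lemma 4.1.** Under Assumption 3.1 and (4.1), the function

$$
S(i,r):=\frac L2|e|^2+TU\int_r^\rho\frac{h(\rho)-h(\sigma)}\sigma\,d\sigma
$$

is $C^2$ and satisfies $\frac L4|e|^2\le S\le\frac{3L}4|e|^2$. Along the trajectories of the controlled VSR,

$$
\frac d{dt}\Big(S+\frac C2\tilde v^2+\frac12\zeta^\top K_I\zeta\Big)\le\tilde v\,[f(r)-i_{dc}]-y^\top K_Py-\frac C{2T}\tilde v^2.\tag{4.5}
$$

*Proof.* Let $\eta:=\theta/T\le\frac12$ and $\Delta:=h(\rho)-h(r)$. Since $|h(\rho)-h(\sigma)|\le\Lambda|\ln(\rho/\sigma)|$, (4.4) gives

$$
|\Delta|\le\eta|e_d|,\qquad\Big|S-\frac L2|e|^2\Big|\le\frac{TU\Lambda}2\ln^2\frac\rho r=\frac{\eta L}2e_d^2 .
$$

This proves the bounds on $S$.

If $\rho$ is treated as an independent variable, then

$$
\frac{\partial S}{\partial\rho}=h'(\rho)\,[-Le_d+TU\ln(\rho/r)],
$$

which vanishes by (4.4). Consequently $\nabla_iS=Le$ and $\partial_rS=-TU\Delta/r$. Both are $C^1$, so $S$ is $C^2$.

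The current equation can be written as

$$
L\frac{di}{dt}=E-R(e+\Delta\mathbf d)+\omega LJe-vu.\tag{4.6}
$$

Using $\dot r=\tilde v/T$ and the skew-symmetry of $J$,

$$
\begin{aligned}
\frac d{dt}\Big(S+\frac C2\tilde v^2\Big)={}&e^\top E-R|e|^2-R\Delta e_d-\frac{U\Delta}r\tilde v+u^\top(\tilde v\,i-v\,e)\\
&-\tilde v(Gr+i_{dc})-\Big(G+\frac CT\Big)\tilde v^2 .
\end{aligned}
$$

Now $\tilde v\,i-v\,e=\tilde v\,b-re=-ry$. By (4.3) and (4.4), the term containing $u$ therefore equals

$$
-E^\top e+\frac{E^\top b}r\tilde v-y^\top K_Py-y^\top K_I\zeta .
$$

Moreover, $E^\top b=p(r)+[V-Rh(r)]\Delta$. The left-hand side of (4.5) is thus equal to

$$
\tilde v\,[f(r)-i_{dc}]-y^\top K_Py-\Big(G+\frac CT\Big)\tilde v^2-R\Big[|e|^2+\Delta e_d+\frac{h(r)-h(0)}r\Delta\tilde v\Big].
$$

The last term is at most

$$
-\frac R2e_d^2+R\Gamma\eta|e_d||\tilde v|\le\frac{R\Gamma^2\eta^2}2\tilde v^2\le\frac C{2T}\tilde v^2,
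$$

where the final step uses (4.1). ∎

At a capacitor bus, direct differentiation gives (4.5) with $S$, $\zeta$ and $y$ omitted.

**Lemma 4.2.** Let $T>\max_j\tau_j$ and $\kappa_j:=T/(T-\tau_j)$. Then

$$
\frac d{dt}\Big(\frac12\sum_j\kappa_jL_{\ell,j}\tilde I_j^2+\frac T2r^\top\mathcal Lr\Big)=\tilde v^\top i_{dc}-\sum_j\kappa_jR_{\ell,j}\tilde I_j^2.\tag{4.7}
$$

*Proof.* From (2.1) and $\dot r=\tilde v/T$,

$$
L_{\ell,j}\dot{\tilde I}_j=-R_{\ell,j}\tilde I_j+(1-\tau_j/T)(M^\top\tilde v)_j .
$$

Multiply by $\kappa_j\tilde I_j$, sum over $j$, and use $M\tilde I+\mathcal Lr=i_{dc}$. ∎

### 4.3. Behavior of the closed loop

**Theorem 4.3.** Consider (2.1) on any connected graph, in closed loop with (4.2)–(4.3). Suppose that Assumption 3.1 and (4.1) hold. Then the following statements hold for all symmetric positive definite gains.

1. The equilibria are in one-to-one correspondence with the solutions $v^\star$ of (3.3), and they satisfy (3.1).
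2. Every trajectory starting in $\mathcal X$ exists for all $t\ge0$, stays in a compact subset of $\mathcal X$, and approaches the set of equilibria. If the solutions of (3.3) are isolated, it converges to one equilibrium.
3. An isolated equilibrium is asymptotically stable if $v^\star$ is a local minimizer of $W$, and unstable otherwise. It is GAS on $\mathcal X$ if and only if $v^\star$ is the only solution of (3.3).
4. An equilibrium is locally exponentially stable if and only if $H(v^\star)\succ0$. If $H(v^\star)$ is nonsingular, the equilibrium is hyperbolic, and it has as many unstable eigenvalues as $H(v^\star)$ has negative ones.
5. If $H$ is nonsingular at every solution of (3.3), then almost every trajectory converges to the equilibrium of a statically stable solution.

*Proof.* *Claim 1.* At an equilibrium, $\tilde v=0$, $y=0$ and $\tilde I=0$. By (4.4), $e=0$ and $\rho=r$, so (3.1) holds. Equation (4.6) then gives $\zeta=0$, and hence $\chi=0$.

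On the set $\{\chi=0\}$, one has $u^\top i=p(r)/r$. All time derivatives of $(i,v,I,\zeta,r)$ vanish there, except for

$$
C_k\dot v_k=-\partial_kW(r).\tag{4.8}
$$

The equilibria are thus the points with $\chi=0$ and $\nabla W(r)=0$.

*Claim 2.* Define

$$
\mathcal S:=TW(r)+\sum_k\Big(S_k+\frac{C_k}2\tilde v_k^2+\frac12\zeta_k^\top K_{I,k}\zeta_k\Big)+\frac12\sum_j\kappa_jL_{\ell,j}\tilde I_j^2 .
$$

Add (4.5) over all buses to (4.7), and use $\tilde v_kf_k(r_k)=T\frac d{dt}\int_1^{r_k}f_k$. This gives

$$
\dot{\mathcal S}\le-\mathcal D,\qquad\mathcal D:=\sum_k\Big(y_k^\top K_{P,k}y_k+\frac{C_k}{2T}\tilde v_k^2\Big)+\sum_j\kappa_jR_{\ell,j}\tilde I_j^2.\tag{4.9}
$$

By Lemma 4.1, there are constants $c_1,c_2>0$ such that

$$
c_1|\chi|^2\le\mathcal S-TW(r)\le c_2|\chi|^2.\tag{4.10}
$$

Together with Lemma 3.2, this shows that the sublevel sets of $\mathcal S$ are compact in $\mathcal X$. Trajectories are therefore complete and precompact.

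Along a trajectory on which $\mathcal D\equiv0$, the variables $r$ and $\zeta$ are constant, and $e,\tilde v,\tilde I$ vanish. Such a trajectory is an equilibrium. The claim follows from LaSalle's principle and the connectedness of limit sets.

*Claim 3.* If $v^\star$ is an isolated critical point and a local minimizer, it is a strict one. By (4.9) and (4.10) the equilibrium is stable, and by Claim 2 it attracts nearby trajectories.

If $v^\star$ is not a local minimizer, there are initial states arbitrarily close to the equilibrium with $\mathcal S<TW(v^\star)$. Their trajectories cannot converge to it. By Claim 2, they must leave any compact neighborhood that contains no other equilibrium. The equilibrium is therefore unstable.

A unique solution of (3.3) minimizes $W$, so its equilibrium is stable and attracts every trajectory. A second solution gives a second equilibrium, which rules out GAS.

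*Claim 4.* Write $H=H(v^\star)$. Let $\mathcal S_2$ and $\mathcal D_2$ be the quadratic parts of $\mathcal S$ and $\mathcal D$ at the equilibrium. Since $\mathcal S$ is $C^2$ and the vector field is $C^1$, (4.9) implies $\dot{\mathcal S}_2\le-\mathcal D_2$ for the linearized system.

For the remainder of this claim, the symbols denote linearized deviations. By (4.10), $\mathcal S_2$ is the sum of $\frac T2r^\top Hr$ and a positive definite form in $\chi$. Extend both forms to Hermitian forms. An eigenvector with eigenvalue $s$ then satisfies

$$
2\,\mathrm{Re}(s)\,\mathcal S_2\le-\mathcal D_2,\tag{4.11}
$$

as well as

$$
\begin{aligned}
&Ts\,r_k=\tilde v_k,\qquad s\zeta_k=y_k,\\
&K_{I,k}\zeta_k=O\big((1+|s|)|e_k|+|\tilde v_k|\big),\\
&C_ks\,(r_k+\tilde v_k)=-(Hr)_k-(M\tilde I)_k+O\big(|e_k|+|\tilde v_k|+|\zeta_k|\big).
\end{aligned}\tag{4.12}
$$

The implied constants involve only $T$ and the data of bus $k$. To obtain the second line, linearize (4.6) to get $Ls\,i=-K_I\zeta+O(|e|+|\tilde v|)$. Then use $i=h'(v^\star)r\,\mathbf d+O(|e|)$, which follows from (4.4), and $Tsr=\tilde v$. The third line is the linearized capacitor equation.

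Suppose $\mathrm{Re}(s)=0$. Then (4.11) forces $y,\tilde v,\tilde I$ to vanish, and hence $e=0$. By (4.12), $\zeta=0$ and $Hr=0$. Since the eigenvector is nonzero, $H$ is singular. Conversely, by (4.8), a null vector of $H$ yields a zero eigenvalue, which excludes exponential stability.

Now let $H$ be nonsingular with $\nu$ negative eigenvalues. Then $\mathcal S_2$ is nondegenerate with $\nu$ negative squares. Since it is nonincreasing along the linear flow, it is nonnegative on the stable subspace and nonpositive on the unstable one. The former thus has codimension at least $\nu$, and the latter has dimension at most $\nu$. These subspaces are complementary, so both numbers equal $\nu$.

*Claim 5.* The equilibria are isolated, hence countable, and every trajectory converges to one of them. By Claim 4, those that are not statically stable have stable manifolds of positive codimension. The union of these manifolds has measure zero. ∎

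**Remark 4.4.** The criterion in Claim 3 is the best possible for the given characteristics. A controller that admits every solution of (3.3) as a steady state cannot be GAS when there are two. In that case $\mathcal S$ still certifies transients: a connected component of $\{\mathcal S<c\}$ containing exactly one equilibrium lies in the domain of attraction of that equilibrium.

**Remark 4.5.** Suppose that (4.2)–(4.3) use inexact values of $L,R,V,\omega$, with (4.2) still uniquely solvable and $U>0$. The argument of Claim 1 shows that every equilibrium still satisfies (3.1) exactly. The global statements are proved only for exact parameters.

### 4.4. Relation with other schemes in the literature

Scaling a power command by the ratio of the DC voltage to its filtered value is a known way of damping a DC link, due to Sudhoff et al. [12]. The term $bv/r$ in (4.3) has the same effect, and it means that power deviates from its set point during transients. The supply rate $\tilde v\,i_{dc}$ corresponds to the multiplier $1-(1+Ts)^{-1}$, of Zames–Falb type [16]. The use of $W$ with a time constant exceeding all $\tau_j$ follows [3, 4], and the eigenvalue count is a standard inertia argument [10].

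The new element is Lemma 4.1, which makes the bilinear converter dissipative for this supply rate on its whole state space. The implicit equation in (4.2) is what allows steep characteristics. With the simpler choice $b=\mathbf h(r)$ and storage $\frac L2|e|^2$, the derivative contains the sign-indefinite term $-Lh'(r)e_d\tilde v/T$. Making $S$ stationary in $\rho$ removes it. Also, the condition $C>\tau|p|/v^2$ required for ideal constant-power loads in [3] does not appear.

## 5. Performance of the Primary Controller

The zero dynamics of the PI-PBC in [17] decays at the rate

$$
\lambda=\frac{R(i_d^\star)^2+G(v^\star)^2}{L(i_d^\star)^2+C(v^\star)^2},
$$

which vanishes with the losses. The present controller has no such limitation.

**Proposition 5.1.** Fix units and a number $B\ge1$. In the setting of Theorem 4.3, let $v^\star$ be statically stable, and let $\mu$ be the least eigenvalue of $H(v^\star)$. Suppose that, at each bus where they are defined,

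- $T,L,C,V,U,v^\star$ and the eigenvalues of $K_P,K_I$ lie in $[1/B,B]$;
- $R,G,|\omega|,|q|,|h(v^\star)|,|h'(v^\star)|$ are at most $B$.

Then every eigenvalue $s$ of the linearized closed loop satisfies

$$
\mathrm{Re}(s)\le-c\,\frac\mu{1+\mu},
$$

where $c>0$ depends only on $B$. In particular, $c$ is independent of the graph and is valid for $R=G=0$.

*Proof.* Take an eigenvector and use the notation of (4.11)–(4.12). Write $\lesssim$ for inequalities up to constants depending on $B$. Let $d_k^2$ be the contribution of bus $k$ to $\mathcal D_2$.

By (4.4), $|e_k|+|\tilde v_k|\lesssim d_k$. The two relations for $\zeta_k$ in (4.12) give

$$
|\zeta_k|\lesssim\min\{1+|s|,\,1/|s|\}\,d_k\lesssim d_k .
$$

Put $X:=r^{\mathsf H}Hr$. Since $L_{\ell,j}<TR_{\ell,j}$, it follows that $\mathcal S_2\lesssim\mathcal D_2+X$.

Multiply the last line of (4.12) by $\bar r_k$ and sum over $k$. Using $|s\,r_k|=|\tilde v_k|/T$, $\kappa_j\ge1$ and the Cauchy–Schwarz inequality,

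$$
X\lesssim\mathcal D_2+\big(|r|+\sqrt{r^{\mathsf H}\mathcal Lr}\,\big)\sqrt{\mathcal D_2}.
$$

Here $|r|^2\le X/\mu$, and

$$
r^{\mathsf H}\mathcal Lr=X+\sum_kf_k'(v_k^\star)|r_k|^2\lesssim(1+1/\mu)X.
$$

Young's inequality yields $X\lesssim(1+1/\mu)\mathcal D_2$. Therefore $0<\mathcal S_2\lesssim(1+1/\mu)\mathcal D_2$, and (4.11) completes the proof. ∎

**Remark 5.2.** With $q=0$, the PI-PBC of [17] enforces $h(v)=\gamma v$, where $\gamma=i_d^\star/v^\star$. For this characteristic $H=\mathcal L+\mathrm{diag}\{G_k+R_k\gamma_k^2\}$, so $\mu$ is itself of the order of the losses. Here $\mu$ is set by the assigned characteristics and the line resistances.

## 6. Adding Limiters to the Characteristics

### 6.1. A GAS operating point

Constant-power terminals can create additional low-voltage solutions of (3.3). These can be removed without changing normal operation.

**Proposition 6.1.** Suppose that $C^1$ characteristics are prescribed only near a statically stable solution $v^\star$ of (3.3). Suppose also that the currents are in the normal range

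$$
V_k>2R_k\max\{h_k(v_k^\star),|q_k|\},\qquad k\le n.
$$

Then there are admissible characteristics that agree with the prescribed ones near $v^\star$ and have the following property. For every $T$ satisfying (4.1), the equilibrium corresponding to $v^\star$ is GAS and locally exponentially stable.

If the line resistances are perturbed by a sufficiently small amount, the same controllers have a GAS equilibrium on the prescribed characteristics.

*Proof.* The matrix $H(v^\star)$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and $x:=H(v^\star)^{-1}\mathbb 1$ has positive entries.

Let $v^\pm:=v^\star\pm\delta x$ and $c^\pm:=\mathcal Lv^\pm$. Since $\nabla W(v^\pm)=\pm\delta\mathbb 1+o(\delta)$, for small $\delta>0$ one has

$$
f_k(v_k^-)>c_k^-,\qquad f_k(v_k^+)<c_k^+,
$$

and $H\succ0$ on the box $[v^-,v^+]$. Fix $a>\max_kv_k^+$.

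At a VSR, consider $P(\xi):=V\xi-R(\xi^2+q^2)$ on the interval $2R\xi<V$. It is increasing, takes positive values, and tends to $-\infty$ as $\xi\to-\infty$. After reducing $\delta$ if necessary, choose constants in this interval such that

$$
h^{\rm hi}\le h\le h^{\rm lo}\ \text{ near }[v_k^-,v_k^+],\qquad P(h^{\rm lo})>0,\qquad P(h^{\rm hi})<-a|c_k^+|.
$$

Keep $h$ on $[v_k^-,v_k^+]$. Replace it by $h^{\rm lo}$ below $v_k^--\varepsilon$ and by $h^{\rm hi}$ above $v_k^++\varepsilon$. In each of the two layers, use a smooth convex combination of $h$ and the adjacent constant.

The resulting characteristic is admissible. The modification does not decrease $f$ in the lower layer and does not increase it in the upper one. Below the lower layer, $f$ is decreasing. Hence, for small $\varepsilon$,

$$
f_k>c_k^-\ \text{ for }v_k\le v_k^-,\qquad f_k<c_k^+\ \text{ on }[v_k^+,a],\qquad f_k<0\ \text{ on }[a,\infty).\tag{6.1}
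$$

At capacitor buses the first two inequalities also hold, and $f_k\le0$ on $[a,\infty)$.

Let $v$ solve (3.3), and suppose $\max_kv_k>a$. At a maximizing bus, $(\mathcal Lv)_k\ge0$. By (6.1), this must be a capacitor bus all of whose neighbors are also maximizing. Connectedness and $n\ge1$ give a contradiction. So $v_k\le a$ for all $k$.

If $v-v^+$ had a nonnegative maximum at bus $k$, then $(\mathcal Lv)_k\ge c_k^+>f_k(v_k)$, which is impossible. The same argument applies to $v^--v$. Every solution therefore lies inside the box, where $W$ is strictly convex. The solution is unique, and Theorem 4.3 applies.

The first two inequalities in (6.1), the positivity of $H$ on the box, and $T>\max_j\tau_j$ all hold with a positive margin. They persist under small changes of the line resistances, which proves the last statement. ∎

The limiters in this construction depend on the operating point. Steep limiters increase the value of $T$ required by (4.1).

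### 6.2. The three-terminal benchmark

The benchmark of [17] has a slack station and two PQ stations, with five schedules. In the most demanding one, the PQ stations draw $52$ MW at $69.4$ kV and $26$ MW at $60.9$ kV. The block of $H$ associated with them is

$$
\begin{bmatrix}77.7&-50\\-50&43.0\end{bmatrix}\ \mathrm{mS}\succ0 .
$$

The other four schedules give larger diagonal entries.

Replace the slack station by a sufficiently steep droop through the same operating point. A Schur complement then gives $H\succ0$. By Proposition 6.1, each of the five schedules can be made GAS, including those with reversed power flow. Active and reactive power remain exactly regulated at both PQ stations under small errors in the line data.

To indicate the size of $T$, the benchmark has $\tau_j<0.15$ ms. For characteristics with $\Gamma\le0.05$ A/V, $\Lambda\le10$ kA and $h(0)\le10$ kA, condition (4.1) holds with $T=6.2$ ms.

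## 7. Limitations of Decentralized Control

In this section a *decentralized controller* is any finite-dimensional, time-invariant $C^1$ system with input $(i,v)$ and output $u$. Let $z$ collect $i$ and the controller state. The controlled station takes the form

$$
\dot z=\Phi(z,v),\qquad C\dot v=\Psi(z,v)-i_{dc}.
$$

It *implements $f$ near $v^\circ$* if there is a $C^1$ curve $z(v)$ along which $\Phi=0$ and $\Psi=f(v)$.

At an equilibrium of the station, define

$$
\alpha(s):=\det(s\mathbb I-\Phi_z),\qquad\beta(s):=\det\begin{bmatrix}s\mathbb I-\Phi_z&-\Phi_v\\-\Psi_z&Cs-\Psi_v\end{bmatrix}.
$$

The DC admittance is $Y:=\beta/\alpha$. If the station implements $f$, add the first block column times $z'(v^\circ)$ to the last column. This shows that

$$
\beta(0)=-f'(v^\circ)\,\alpha(0).\tag{7.1}
$$

### 7.1. The line time constants must be bounded

Suppose that a station implements $f$ near $v^\circ$, with $f(v^\circ)<0$ and $g:=f'(v^\circ)>0$. An inverter in PQ mode is an example. Connect two copies, operating at $v^\circ$, to a third station through identical lines of resistance $R_\ell$ and time constant $\tau$. For each $R_\ell<1/g$, this operating point is statically stable if the third station has a sufficiently steep droop.

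**Proposition 7.1.** Suppose that, for every $R_\ell\in(0,1/g)$, this equilibrium is exponentially stable for some controller at the third station. Then $Y$ is analytic at $0$ and

$$
Y'(0)\ge\tau g.
$$

In particular, no decentralized controller for this station stabilizes all statically stable grids with arbitrary $\tau$.

*Proof.* In the linearization, the difference between the two branches evolves independently of the third station. Its characteristic polynomial is proportional to

$$
\psi(s)=R_\ell(1+\tau s)\beta(s)+\alpha(s).
$$

The leading coefficient of $\psi$ is positive, so stability makes all its coefficients positive. By (7.1), $\psi(0)=(1-R_\ell g)\alpha(0)$, whence $\alpha(0)>0$. Furthermore,

$$
0<\psi'(0)=(1-R_\ell g)\alpha'(0)+R_\ell\,\alpha(0)\,[Y'(0)-\tau g].
$$

Letting $R_\ell\to1/g$ proves the claim. ∎

**Remark 7.2.** Consider (4.2)–(4.3) with $R=G=0$ and $h$ constant near $v^\circ$. Integral action gives $\delta i=[bTs/v^\circ+O(s^2)]\delta v$. The power balance $v\,u^\top i=Vi_d-L\,i^\top di/dt$ then yields $Y'(0)=C+gT$. Proposition 7.1 thus requires $\tau\le T+C/g$. Since $C>0$ is arbitrary, the first condition in (4.1) cannot be replaced by $T>\gamma\max_j\tau_j$ for any $\gamma<1$.

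### 7.2. An ideal slack bus must be excluded

With a slack bus, static stability means that $H$ is positive definite after the slack row and column are deleted. On linear models, slack bus control is known to scale poorly in performance [2]. With constant-power terminals, stability itself is lost.

Fix $v_0/2<v_1<v_0$ and $R_2>0$, and put $I_0:=(v_0-v_1)/R_2$. Let station A implement $f_A(v)=v_0I_0/v$ near $v_0$. Let station B implement $f_B(v)=-v_1I_0/v$ near $v_1$.

A *feeder* consists of a line of resistance $R_1$ from a hub to A, followed by a line of resistance $R_2$ from A to B. Both lines have a fixed time constant $\tau>0$. The hub is the slack station, and has an equilibrium with voltage $v_0$ and $i_{dc}=0$. With $N$ identical feeders, the grid has an equilibrium at which each A supplies its own B and the hub delivers no current.

**Proposition 7.3.** For sufficiently small $R_1$, this operating point is statically stable in the slack bus sense, with a margin independent of $N$. Nevertheless, for any fixed decentralized controllers at A, B and the hub, it is not exponentially stable when $N$ is sufficiently large.

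*Proof.* Each feeder contributes the diagonal block $H_1=H_0+\mathrm{diag}\{1/R_1,0\}$, where

$$
H_0=\frac1{R_2}\begin{bmatrix}2-v_1/v_0&-1\\-1&2-v_0/v_1\end{bmatrix},\qquad\det H_0=-\frac{2(v_0-v_1)^2}{R_2^2v_0v_1}<0 .
$$

Since $2-v_0/v_1>0$, one has $H_1\succ0$ for small $R_1$. This proves the first assertion.

For $N\ge2$, differences between feeders obey the linearized dynamics of one feeder with the hub voltage fixed. If that system is not Hurwitz, the proof is finished.

Otherwise, let $Y_F(s)$ be its transfer function from the hub voltage to the current entering the feeder. It is analytic on $\mathrm{Re}(s)\ge0$. Solving the linearized steady-state equations gives

$$
Y_F(0)=\frac{\det H_0}{R_1\det H_1}<0 .
$$

On the other hand, $Y_F(s)\sim1/(R_1\tau s)>0$ as $s\to+\infty$. So $Y_F(s_0)=0$ for some $s_0>0$.

Let $\alpha,\beta$ be the polynomials of the hub. Every right half-plane zero of $\beta/N+\alpha Y_F$ is an eigenvalue of the grid, with all feeders moving identically. As $N\to\infty$, this function converges uniformly near $s_0$ to $\alpha Y_F$. The limit vanishes at $s_0$ and is not identically zero. By Hurwitz's theorem on zeros of analytic functions, there is an eigenvalue with positive real part for all large $N$. ∎

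There is no conflict with Section 6.2, where the grid is fixed and the droop is finite. With a finite droop at the hub, $H$ itself becomes indefinite as $N$ grows, and the power flow equations correctly predict the instability.

## 8. Conclusions and Future Perspectives

A PI-PBC that generates its own references solves the primary control problem of [17] on the averaged model. For admissible characteristics and a common time constant satisfying (4.1), the power flow equations determine the equilibria and their local and global stability. Constant-power operation is allowed in both directions, and the convergence rate does not rely on converter losses. Bounded line time constants and the exclusion of an ideal slack bus are necessary for a result of this kind.

Several questions remain open. The duty cycles are bounded along each trajectory, but no prescribed limit on duty cycles or currents is enforced. Only the filtered VSR voltages are shown to remain positive. Unequal filter constants, weak AC grids, and distributed line models in the port-Hamiltonian form of [14] are not treated. Neither is the unfiltered droop loop of [17], nor the modular multilevel converters of [9]. No simulations or experiments have been carried out.
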